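# The Price of Unknown Environments in Invariant Causal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to find the causal predictors of a response from one time-ordered sample whose environments are hidden and may switch at every step. We determine when this is possible and what the missing labels cost. For stationary ergodic data, a set of predictors can be rejected if and only if some finite window admits no local hidden variable model in the sense of Bell. For a weak cause we derive the exact power envelope. Its information is the Fisher information of the noise times the amount by which the other time points improve the prediction of the cause. If the response may feed back into later predictors, only the past counts. In both models, a single test attains the envelope without mixing conditions or knowledge of the noise law, and keeps its level at every sample size. When the information vanishes, a cause can remain identifiable at exponential cost: in a linear model with Gaussian noise, an effect $\theta$ needs of order $\theta^{-2}$ labelled observations but $\exp(\Theta(\theta^{-2}))$ unlabelled ones.

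## 1 Introduction

Causal relations differ from other dependencies in that they survive interventions. Invariant causal prediction (Peters et al., 2016) turns this into a confidence statement. For each set $S$ of predictors it tests whether the regression of a response $Y$ on $X^S$ is the same in all environments, and it reports the intersection of the accepted sets. This requires knowing which observation comes from which environment.

Pfister, Bühlmann and Peters (2019), PBP below, showed that time order can stand in for these labels. They proved consistency when environments last for long stretches, and their simulations indicate that little power is lost. This leaves a basic question open: how much of the information in the labels does the order retain?

Our main answer is a formula. Suppose that $X^j$, $j\notin S$, has the causal effect $h/\sqrt n$ on $Y$. Under the assumptions of Section 4.2, the largest limiting probability with which a level $\alpha$ test can reject $S$ is

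$$\Phi(h\sqrt J-z_\alpha),\qquad J=I\cdot\mathbb E\big(\mathbb E[X^j_t\mid\mathcal G_t]-Z_t\gamma\big)^2 .\tag{1.1}$$

Here $z_\alpha=\Phi^{-1}(1-\alpha)$, $I$ is the Fisher information of the noise of $Y$, and $Z_t\gamma$ is the best linear prediction of $X_t^j$ from the regressors already in the model. The setting enters only through $\mathcal G_t$.

| setting | $\mathcal G_t$ is generated by $X^S_t$ and |
|---|---|
| labels observed | the label at time $t$ |
| labels hidden, observations independent given the labels | all other observations |
| labels hidden, arbitrary feedback | all earlier observations |

### 1.1 Contribution and relation to other work

We prove that (1.1) cannot be exceeded, even by a test that knows the law of the environments and of the noise (Theorem 4.3). We attain it with a test that knows neither (Theorem 4.4) and is valid in finite samples (Proposition 3.1). For effects of fixed size we give a necessary and sufficient condition for identifiability (Theorem 4.1), and we show that the price of hiding the labels can be finite but exponential (Theorem 4.2).

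The closest work is PBP, whose statements we number as in the arXiv version. They warn that learning environments from the predictors can destroy coverage (Remarks B.2 and B.3). Formula (1.1) locates the boundary: predictors at other time points may be used freely, including descendants of $Y$, and to first order nothing more can be gained. Tests that ignore the predictors outside $S$ can need effects of order $n^{-1/4}$ (Example 4.5). We also obtain coverage for non-Gaussian noise, for which PBP offer a heuristic (Remark B.1). For lagged responses we replace their Proposition 6.1, which is false as stated (Remark A.2).

Later work treats the localization of causal change points (Huang et al., 2024), identifiability from exchangeable groups (Guo et al., 2023) and in Markov switching models (Hulsman et al., 2026), and sample sizes for covariance-based methods (Rathod et al., 2026). Shi and Shah (2026) give asymptotically valid tests of Granger non-causality under weak dependence. In econometrics, Magnusson and Mavroeidis (2014) and Lewis (2021) obtain identification from changes at unknown times. We know of no earlier power envelope for invariance under general hidden environments.

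Several ideas are borrowed.

- The first and third rows of the table are relatives of classical optimal instrument formulas (Hansen, 1985; Chamberlain, 1987). Bonhomme et al. (2025) treat panels with feedback. Leave-one-out instruments appear in Angrist et al. (1999). The second row needs a new converse, because the least favourable law must be a mixture of product laws.
- We use the notions of Bell (1964), the inequality of Clauser et al. (1969) and the box of Popescu and Rohrlich (1994). Our mixtures exploit that non-signalling laws are signed combinations of local ones (Abramsky and Brandenburger, 2011). Wood and Spekkens (2015) showed that conditional independences do not reveal Bell violations.
- Our test combines score estimation (Cox, 1985), online least squares (Cesa-Bianchi et al., 1996), the martingale form of the $z$-test (Koning and van Meer, 2025) and minimization over a confidence set (Berger and Boos, 1994).

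Section 2 states the hypotheses, Section 3 the tests and Section 4 the main results. Section 5 discusses time series. Proofs are in Appendix B.

## 2 Invariance without environments

### 2.1 Structural invariance

We observe $W_t=(Y_t,X_t)\in\mathbb R^{1+d}$ for $1-p\le t\le n$, where $p\ge0$ is a fixed number of lags. For $S\subseteq\{1,\dots,d\}$ let $Z_t=(1,X^S_t,W_{t-1},\dots,W_{t-p})$, a row vector.

**Definition 2.1 (invariant set).** The hypothesis $H_S^{\rm fb}$ holds if there are a vector $\beta$ and a law $F$ such that, for $t=1,\dots,n$, the residual $\varepsilon_t=Y_t-Z_t\beta$ has law $F$ and is independent of $(X^S_t,(W_s)_{s<t})$. The hypothesis $H_S^{\rm ind}$ holds if in addition $p=0$ and $W_1,\dots,W_n$ are independent.

The law $F$ is arbitrary, and the law of the predictors may change at every step. The change point model of PBP has independent observations, and structural vector autoregressions fall under the feedback hypothesis. Both hypotheses exclude predictors that anticipate later noise. We write $H_S$ in statements that apply to both, and correspondingly

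$$\mathcal G_t=\sigma(X^S_t,\,W_s:s\ne t)\ \ \text{(ind)},\qquad \mathcal G_t=\sigma(X^S_t,\,W_s:s<t)\ \ \text{(fb)}.$$

### 2.2 Coverage and hidden environments

An estimator $\hat S$ has *coverage* if $\mathbb P(\hat S\subseteq S)\ge1-\alpha$ whenever $H_S$ holds. The intersection of all sets accepted by level $\alpha$ tests has coverage, where we take an empty intersection to be $\{1,\dots,d\}$. Conversely, if $\hat S$ has coverage and $j\notin S$, then $1\{j\in\hat S\}$ is a level $\alpha$ test of $H_S$. Bounds on tests are therefore bounds on causal discovery.

Let $\mathcal M_k$ be the set of mixtures of product laws $P_1\otimes\dots\otimes P_k$ that satisfy $H^{\rm ind}_S$ with one common pair $(\beta,F)$. These are the laws that arise when the environments are random and hidden. For $S=\varnothing$ they are Bell's local models: the time points are the parties, $Y_t$ is the setting, $X_t$ is the outcome, and the sequence of environments is the hidden variable.

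## 3 Tests for $H_S$

### 3.1 A global test

For each $k$, fix continuous functions $b_{k,l}:\mathbb R^{(d+1)k}\to[-1,1]$, $l\ge1$, that determine weak convergence. Put $\operatorname{dist}_k(P,P')=\sum_l2^{-l}|Pb_{k,l}-P'b_{k,l}|$. Let $\hat Q_k$ be the empirical law of the $n-k+1$ windows of length $k$. The *global test* rejects $H_S^{\rm ind}$ if

$$\sum_{1\le k\le n/2}2^{-k}\operatorname{dist}_k(\hat Q_k,\mathcal M_k)>\frac4{\alpha\sqrt n}.\tag{3.1}$$

### 3.2 A test directed at one predictor

Fix $j\notin S$ and write $D_t=X^j_t$. The following test targets a positive effect of $D$; for a negative effect, replace $D$ by $-D$.

Let $L=\lceil\log n\rceil+2$, $n_0=\lfloor\sqrt n\rfloor$ and $\chi_t=1\{\|Z_t\|\le L\}$. The first $n_0$ observations form a pilot sample. They are followed by $N=\lfloor(n-n_0)/L\rfloor$ consecutive blocks $B_1,\dots,B_N$ of length $L$. We use two fixed dictionaries.

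- $\psi^{(1)},\psi^{(2)},\dots$ are smooth compactly supported functions, uniformly dense in $C_0(\mathbb R)$. They are listed, with repetitions, so that $\psi^{(k)}$ and its first two derivatives are bounded by $k$.
- $g_1,g_2,\dots$ are the sines and cosines of rational linear combinations of $X^S_t$ and finitely many coordinates of the $W_{t+s}$, with $s\neq0$ (ind) or $s<0$ (fb). We write $g_{k,t}$ for the value at time $t$, set to zero if it involves a time outside the block of $t$.

**Step 1 (score).** Let $\tilde\beta$ minimize $\sum_{t\le n_0}\chi_t\log\cosh(Y_t-Z_tb)$, with $\tilde\beta=0$ if there is no unique minimizer. Put $\tilde\varepsilon_t=Y_t-Z_t\tilde\beta$. Choose $\psi\in\{\psi^{(1)},\dots,\psi^{(L)}\}$ to maximize the pilot average of $(2\psi'-\psi^2)(\tilde\varepsilon_t)$. Let $\tilde a$ be the pilot average of $\psi(\tilde\varepsilon_t)$.

**Step 2 (instrument).** Put $\mathbf g_t=\chi_t(Z_t,g_{1,t},\dots,g_{L,t})$, $\bar D_t=\chi_tD_t1\{|D_t|\le L\}$ and

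$$(y_i,R_i,R_i^Z)=\sum_{t\in B_i}(\psi(\tilde\varepsilon_t)-\tilde a)\,(\bar D_t,\ \mathbf g_t,\ \chi_tZ_t).$$

With $\eta=L^{15}/n$, $w_1=0$ and $v_1=0$, run

$$w_{i+1}=w_i+\eta(y_i-R_i\cdot w_i)R_i,\qquad v_{i+1}=v_i+\eta(y_i-R^Z_i\cdot v_i)R^Z_i.$$

For $t\in B_i$ let $\hat r_t=\mathbf g_t\cdot w_i-\chi_tZ_t\cdot v_i$. Define $\hat J_n=n^{-1}\sum_i(R_i\cdot w_i-R_i^Z\cdot v_i)^2$. Let $\hat J=\max(\hat J_{n_0},1/L)$, where $\hat J_{n_0}$ is the same quantity computed from the pilot sample alone.

**Step 3 (bets).** For a vector $b$ and $|a|\le L$ define

$$x_i=(n\hat J)^{-1/2}\sum_{t\in B_i}(\psi(Y_t-Z_tb)-a)\hat r_t,\qquad M_i=\sum_{l\le i}x_l,\qquad V_i=\sum_{l\le i}x_l^2 .$$

Then $|x_i|\le\kappa_i:=4L^3(\|w_i\|+\|v_i\|)(n\hat J)^{-1/2}$, and $\kappa_i$ is known before block $i$. Put $\alpha_n=\alpha(1-1/L)$ and $u(m,v)=\Phi((m-z_{\alpha_n})/\sqrt{1-v})$. Let

$$K_0=\alpha_n,\qquad K_{i+1}=K_i+\partial_mu(M_i,V_i)\,x_{i+1}.$$

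Stop at the first index $\tau$ with $\tau=N$, $V_\tau>1-1/L$ or $K_\tau<\sqrt L\,\kappa_{\tau+1}$.

**Step 4 (nuisance parameters).** Let $\lambda^2=2\log(2(\dim Z_t+1)L/\alpha)$. With sums over all $t$ in the blocks, let $\mathcal C$ consist of the pairs $(a,b)$ with $|a|\le L$,

$$\Big\|\sum\chi_tZ_t\tanh(Y_t-Z_tb)\Big\|_\infty\le\lambda L\sqrt n,\qquad\Big|\sum(\psi(Y_t-Z_tb)-a)\Big|\le2\lambda L\sqrt n .$$

The *directed test* rejects with probability $\varphi_n=\min\{1,\inf_{(a,b)\in\mathcal C}K_\tau(a,b)\}$. (The infimum is universally measurable.)

**Proposition 3.1 (level).** For every $n$, the global test has level $\alpha$ under $H^{\rm ind}_S$, and each version of the directed test has level $\alpha$ under its hypothesis $H_S$.

The proof is in Appendix B.1. The tuning constants are chosen to keep the proofs short and are not meant for practical use.

## 4 Identifiability and detection power

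### 4.1 Effects of fixed size

**Theorem 4.1 (identifiability).** Let $(W_t)$ be stationary and ergodic, with $X^S_0$ not concentrated on an affine hyperplane. Let $Q_k$ be the law of $(W_1,\dots,W_k)$.

(a) If $Q_k\in\mathcal M_k$ for all $k$, every level $\alpha$ test of $H^{\rm ind}_S$ has power at most $\alpha$, for every $n$.

(b) Otherwise, the power of the global test tends to one.

The proof is in Appendix B.2. For non-degenerate hidden Markov environments, the same sets can be rejected with and without labels (Remark A.1).

Under any law in $\mathcal M_k$, each residual is independent of $X_t^S$ and of all other observations. One might expect this to be the only testable consequence of invariance. It is not.

Split $\mathbb Z$ into pairs $(t,t+1)$ with a uniformly random phase. Independently for each pair, draw $E_t=(E^1_t,E^2_t)$ and $E_{t+1}$ uniformly from $\{\pm1\}^2\times\{\pm1\}^2$, subject to

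$$E^2_tE^2_{t+1}=-1\iff E^1_t=E^1_{t+1}=-1.\tag{4.1}$$

Independently over $t$, let $X_t=E_t$ with probability $19/20$, and let $X_t$ be uniform on $\{\pm1\}^2$ otherwise. Let $Y_t=\theta X^1_t+\varepsilon_t$ with independent standard Gaussian noise. If the labels $E_t$ are observed, comparing the means of $Y_t$ for $E_t^1=\pm1$ rejects $S=\varnothing$ with $O(\theta^{-2})$ observations.

**Theorem 4.2 (an exponential price).** In this model let $0<\theta\le1/10$ and $\alpha<1/2$.

(a) $Y_t$ is independent of $(W_s)_{s\ne t}$. In particular, $H_\varnothing^{\rm fb}$ holds.

(b) Every level $\alpha$ test of $H^{\rm ind}_\varnothing$ has power at most $\alpha+2n\exp(-10^{-4}\theta^{-2})$.

(c) Some level $\alpha$ test of $H^{\rm ind}_\varnothing$ has power at least $1-\alpha$ once $n\ge\exp(C\theta^{-2})$, where $C$ depends only on $\alpha$.

The proof is in Appendix B.3.

### 4.2 Asymptotic model for weak effects

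We start from a law $P$ under which $D=X^j$ has no direct effect on $Y$.

**Assumption 1 (ergodic model).** Under $P$, $(W_t)_{t\in\mathbb Z}$ is stationary and ergodic. The variables $Z_0$ and $D_0$ are square integrable, and $\mathbb EZ_0^\top Z_0$ is invertible. The residual $\varepsilon_t=Y_t-Z_t\beta$ is independent of $(X^S_t,D_t,(W_s)_{s<t})$. It has a positive, absolutely continuous density $f$ whose score $\ell=-f'/f$ satisfies $I=\int\ell^2f<\infty$.

For $h>0$ and $\theta=h/\sqrt n$, let $P_{n,h}$ have density $\prod_{t=1}^nf(\varepsilon_t-\theta D_t)/f(\varepsilon_t)$ with respect to $P$. This adds $\theta D_t$ to the structural equation of $Y_t$ and keeps all other mechanisms. Put

$$\gamma=(\mathbb EZ_0^\top Z_0)^{-1}\mathbb EZ_0^\top D_0,\qquad m_t=\mathbb E[D_t\mid\mathcal G_t],\qquad r_t=m_t-Z_t\gamma,\qquad J=I\,\mathbb Er_0^2,$$

where $\mathcal G_t$ now refers to the whole process. We write $J^{\rm ind}$ and $J^{\rm fb}$ for the two values. The independent case needs one more assumption.

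**Assumption 2 (hidden environments).** We have $p=0$, and there is a stationary ergodic process $E=(E_t)$ in a Euclidean space such that, given $E$, the $W_t$ are independent with laws determined by $E_t$. There is a fixed function $\Xi_t$ of $W_t$ with the following properties.

(i) $\Xi_t$ determines $(X^S_t,D_t)$, and $(\varepsilon_t,\Xi_t)$ determines $W_t$.

(ii) In every environment, $\varepsilon_t$ has density $f$ and is independent of $\Xi_t$.

(iii) For some probability measure $\nu$ and $c>0$, the law of $\Xi_t$ in environment $e$ has a jointly measurable $\nu$-density $\pi_e(\xi)\ge c$.

In an acyclic structural causal model, take $\Xi$ to consist of the non-descendants of $Y$ and the noise variables of its descendants. Suppose that $S$ contains the parents of $Y$ and that $S\cup\{j\}$ contains no descendants. Then (i) and (ii) allow any interventions on the non-descendants, and noise interventions on descendants with additive noise. Condition (iii) holds for finitely many environments with mutually absolutely continuous laws, and for bounded shifts of a non-degenerate Gaussian law. The tests do not use the map $\Xi$.

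### 4.3 Asymptotic results

In the next two theorems we impose Assumption 1 in the feedback case, and Assumptions 1 and 2 in the independent case.

**Theorem 4.3 (power envelope).** Let $\phi_n$ be tests with level $\alpha$ under all laws in $H_S$ whose noise has density $f$. Then

$$\limsup_{n\to\infty}\mathbb E_{P_{n,h}}\phi_n\le\Phi(h\sqrt J-z_\alpha).$$

**Theorem 4.4 (universal attainment).** If $J>0$, the directed test satisfies, for every $h>0$,

$$\lim_{n\to\infty}\mathbb E_{P_{n,h}}\varphi_n=\Phi(h\sqrt J-z_\alpha).$$

The proofs are in Appendices B.4 and B.5.

The labelled problem is a special case. Under Assumption 2, append $E_{t+1}$ to the predictors at time $t$ and apply the feedback results. Then $m_t=\mathbb E[D_t\mid X_t^S,E_t]$, and we call the information $J^{\rm lab}$. Given the labels, the least favourable laws of Appendix B.4 have independent observations that are identically distributed within environments. So $J^{\rm lab}$ is the bound for classical invariant causal prediction. Jensen's inequality gives $J^{\rm fb}\le J^{\rm ind}\le J^{\rm lab}$, and hiding the labels multiplies the required sample size by $J^{\rm lab}/J$.

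**Example 4.5 (switching means).** Let $E_t\in\{\pm1\}$ be a Markov chain that switches with probability $s\in(0,1/2)$, and put $\rho=1-2s$. Let $X_t=\delta E_t+\varepsilon^X_t$ and $Y_t=\theta X_t+\varepsilon_t$ with standard Gaussian noises, and let $S=\varnothing$. Then $J^{\rm lab}=\delta^2$, and $J^{\rm fb}>0$ because $X$ is autocorrelated. Conditioning on the signs of the adjacent $X$'s bounds $J$ from below, and conditioning on the adjacent labels bounds it from above. As $\delta\to\infty$ the bounds meet:

$$J^{\rm ind}/J^{\rm lab}\to\frac{2\rho^2}{1+\rho^2}=1-2s+O(s^2),\qquad J^{\rm fb}/J^{\rm lab}\to\rho^2=1-4s+O(s^2).$$

A clearly visible change point thus costs about two observations, or four if feedback must be allowed for.

The residual tests of PBP without lags see only $(Y_t)$ here. The $\chi^2$-divergence of its law from i.i.d. $\mathcal N(0,1+\theta^2)$ is $\mathbb E\exp\{\theta^2\delta^2\sum_tE_tE_t'/(1+\theta^2)\}-1$, where $E'$ is an independent copy of $E$. The sum is $O(1)$ plus a martingale with bounded increments, so the divergence vanishes when $n\theta^4\to0$. For fixed $\delta$, all these tests are therefore powerless for $\theta=o(n^{-1/4})$, whereas the directed test detects effects of order $n^{-1/2}$.

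Finally, let $\hat S^*$ intersect the sets accepted by the global test and by all directed tests of both signs, each at level $\alpha'=\alpha/(2d+1)$. It has coverage for the hypotheses $H_S^{\rm ind}$.

**Corollary 4.6 (sample size for causal discovery).** Suppose that $P$ satisfies Assumptions 1 and 2, with the same $\varepsilon_t$, for all $S$ in a non-empty family $\mathcal A$ of sets not containing $j$. Suppose that every other set not containing $j$ falls under Theorem 4.1(b), and that $J_*=\min_{S\in\mathcal A}J^{\rm ind}>0$. Then, for every $\hat S$ with coverage,

$$\liminf_nP_{n,h}(j\notin\hat S)\ge\Phi(z_\alpha-h\sqrt{J_*}),\qquad\limsup_nP_{n,h}(j\notin\hat S^*)\le|\mathcal A|\,\Phi(z_{\alpha'}-h\sqrt{J_*}).$$

Both bounds equal $\exp\{-(1+o(1))h^2J_*/2\}$ as $h\to\infty$.

*Proof.* Apply Theorem 4.3 to $1\{j\in\hat S\}$ for the first bound. If $j\notin\hat S^*$, some set not containing $j$ is accepted. Theorem 4.4 handles the sets in $\mathcal A$. Theorem 4.1(b) and the contiguity of $P_{n,h}$ to $P$ handle the others. □

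## 5 Instantaneous effects in time series

Assumption 1 alone allows nonlinear dynamics of the predictors, hidden regimes that react to the past, and any interventions on the descendants of $Y$. The information about the instantaneous effect of $X^j$ is

$$J^{\rm fb}=I\,\big\{\mathbb E(X^j_0-Z_0\gamma)^2-\mathbb E\operatorname{Var}(X^j_0\mid X_0^S,W_{-1},W_{-2},\dots)\big\}.$$

It vanishes for a Gaussian autoregression of order $p$ with constant parameters. PBP observed that changes of regime help to orient instantaneous effects. The formula says by how much: they help to the extent that they make the linear autoregression a suboptimal forecast of the cause.

## 6 Summary

Time order identifies a violation of invariance exactly when the data have no local hidden variable model. For weak effects, it is worth as much as it helps to predict the cause, and this value can be realized with finite-sample coverage and without modelling the environments.

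The power statements are pointwise in the stationary law and concern a linear equation for $Y$. We have not determined the envelope for $H_S^{\rm ind}$ when Assumption 2 fails, for example when interventions cut edges into descendants of $Y$. The feedback test is still valid there and has information $J^{\rm fb}$.

## A Supporting material

**Remark A.1 (hidden Markov environments).** Let $E$ be a stationary irreducible finite Markov chain with an invertible transition matrix. Given $E$, let the $W_t$ be independent with laws $P_{E_t}$, where the $P_e$ are linearly independent. Then the laws of $W_1$ given $E_2=e$ are linearly independent, so there are bounded $b_e$ with $\mathbb E[b_e(W_1)\mid E_2]=1\{E_2=e\}$. If $Q_2\in\mathcal M_2$, some residual $\varepsilon_2$ is independent of $(X_2^S,W_1)$. Multiplying by $b_e(W_1)$ and using $W_1\perp W_2\mid E_2$ shows that it is independent of $(X^S_2,E_2)$. Thus case (a) of Theorem 4.1 occurs only if $S$ is invariant across the true environments.

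**Remark A.2 (resampling with lagged responses).** Proposition 6.1 of PBP claims the correct level for every statistic of the scaled residuals, resampled with the lagged regressors held fixed. Take $d=p=1$, $S=\varnothing$ and all variables i.i.d. standard Gaussian. The least squares residuals $\hat\varepsilon_t$ are orthogonal to $(Y_{t-1})$, and the fitted coefficients are $O_P(n^{-1/2})$. Hence $\sum_t\hat\varepsilon_t\hat\varepsilon_{t-1}=O_P(1)$, and the lag-one autocorrelation of the residuals is $O_P(1/n)$. Its resampled version, multiplied by $\sqrt n$, is asymptotically standard Gaussian. The test based on the reciprocal absolute autocorrelation therefore rejects this true hypothesis with probability tending to one. The underlying effect is the one studied by Durbin (1970).

## B Proofs

### B.1 Proposition 3.1

Under $H^{\rm ind}_S$ we have $\mathbb E\hat Q_k\in\mathcal M_k$. Disjoint windows are independent, so $\operatorname{Var}(\hat Q_kb_{k,l})\le4k/n$ for $k\le n/2$. The left side of (3.1) thus has mean at most $\sum_k2^{1-k}\sqrt{k/n}\le4/\sqrt n$, and Markov's inequality applies.

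For the directed test, shift the intercept so that $\int\tanh dF=0$. Condition on the pilot and put $a^\circ=\int\psi\,dF$. By Azuma's inequality, $(a^\circ,\beta)\notin\mathcal C$ has probability at most $\alpha/L$.

The instrument $\hat r_t$ is $\mathcal G_t$-measurable and $\varepsilon_t$ is independent of $\mathcal G_t$. So at $(a^\circ,\beta)$, each $x_i$ has mean zero given the earlier blocks. Before stopping, $0\le\partial_mu\le\sqrt L$, hence $|K_{i+1}-K_i|\le K_i$. The stopped process $K$ is therefore a non-negative martingale, and $\mathbb E\varphi_n\le\alpha_n+\alpha/L=\alpha$. □

### B.2 Theorem 4.1

Part (a) holds because a level bound is preserved under mixing. For (b), the ergodic theorem gives $\operatorname{dist}_k(\hat Q_k,Q_k)\to0$. It remains to show that $\operatorname{dist}_k(Q_k,\mathcal M_k)=0$ implies $Q_k\in\mathcal M_k$.

Let $\int P_1\otimes\dots\otimes P_k\,d\Lambda_i\in\mathcal M_k$ converge weakly to $Q_k$. The mean measures are tight, so the mixing laws $\Lambda_i$ are tight. Along a subsequence $\Lambda_i\to\Lambda$, and $Q_k=\int P_1\otimes\dots\otimes P_k\,d\Lambda$.

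Drop the intercept and rescale the $i$th residual to $v_i\cdot(Y,X^S)$ with $\|v_i\|=1$. We may assume that $v_i\to v$. Under $\Lambda_i$-almost every $P_t$, this variable is independent of $X^S$ and has a law $G_i$ that does not depend on $P_t$. Since $G_i$ is also its law under the mixture, $G_i$ converges to the law $G$ of $v\cdot(Y,X^S)$ under $Q_1$.

Apply Skorokhod's representation to $\Lambda_i\to\Lambda$. It follows that under $\Lambda$-almost every $P_t$, and hence under $Q_1$, the variable $v\cdot(Y,X^S)$ has law $G$ and is independent of $X^S$. If the $Y$-coordinate of $v$ were zero, this variable would be constant, contrary to assumption. Dividing by that coordinate gives $Q_k\in\mathcal M_k$. □

### B.3 Theorem 4.2

(a) Given the phase, (4.1) leaves $E^1_t$ uniform and independent of $(E_s)_{s\ne t}$. Hence $X^1_t$ is uniform and independent of $(X_s)_{s\ne t}$, which gives the claim.

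(b) By (a), the $Y_t$ are i.i.d. with some law $F_\theta$. Let $P_e$ be the law of $X_t$ given $E_t=e$, so that $P_e(x)\ge1/80$. With $s(y)=\tanh\theta y$, Bayes' formula gives

$$\mathbb P(X_{1:n}=x\mid Y_{1:n}=y)=\mathbb E\prod_tP_{E_t}(x_t)\,(1+s(y_t)x^1_t).\tag{B.1}$$

For $|y|\le1/(40\theta)$ define

$$T_e(x\mid y)=P_e(x)(1+s(y)x^1)-\tfrac{19}{80}s(y)e^1 .$$

This is non-negative because $|s(y)|\le1/40$. It sums to one because $\sum_xP_e(x)x^1=\frac{19}{20}e^1$. For other $y$ put $T_e(\cdot\mid y)=P_e$.

Given $E$, draw $Y_t\sim F_\theta$ and $X_t\sim T_{E_t}(\cdot\mid Y_t)$ independently over $t$. The resulting law lies in $\mathcal M_n$. Suppose that all $|y_t|\le1/(40\theta)$, and expand $\mathbb E\prod_tT_{E_t}(x_t\mid y_t)$. Every term that uses the second summand at some $t$ is $E^1_t$ times a function of $(E_s)_{s\neq t}$, so it has mean zero. What remains is (B.1). The total variation distance between the two laws is therefore at most $n\,\mathbb P(|Y_1|>1/(40\theta))\le2n\exp(-10^{-4}\theta^{-2})$.

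(c) For each of the two phases, select the first $M$ pairs with $|Y_t|,|Y_{t+1}|>3/\theta$. Call a pair a *win* if (4.1) holds with $(\operatorname{sign}Y,X^2)$ in place of $(E^1,E^2)$. Reject if, for one of the phases, there are $M$ such pairs, the fraction with $Y_t>0$ lies in $[0.49,0.51]$, and the fraction of wins exceeds $0.8$.

Under the null, condition on the indicators $1\{|Y_t|>3/\theta\}$. The observations stay independent, and the selected signs are positive with a common probability $q$. Within a pair, the outputs $X^2$ are a mixture of deterministic functions of their own signs. Each deterministic strategy loses on at least one of the four sign patterns, since the product of its four values of $X_t^2X_{t+1}^2$ is $+1$. So either $|q-1/2|>0.02$, or each pair wins with probability at most $1-0.48^2<0.77$. By Hoeffding's inequality, the level is at most $2\exp(-2\cdot10^{-4}M)$.

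Under the alternative, use the true phase. By symmetry $q=1/2$, and selection is independent of $(E,X)$. A selected sign differs from $X^1_t$ with probability at most $e^{-6}$. Each selected pair thus wins with probability at least $1-2/20-2e^{-6}>0.89$. A pair meets the selection criterion with probability at least $\Phi(-3/\theta)^2$. Choosing first $M$ and then $C$ large, depending only on $\alpha$, proves the claim. □

### B.4 Theorem 4.3

Let $\mathcal H_t=\sigma(X^S_t,D_t,W_s:s<t)$ in the feedback case. In the independent case let $\mathcal H_t=\sigma(\Xi,\varepsilon_s:s<t)$, where $\Xi=(\Xi_s)_{s\in\mathbb Z}$. In both cases $\varepsilon_t$ is independent of $\mathcal H_t$ and $\mathcal H_{t+1}$-measurable.

Under Assumption 2, the $\varepsilon_t$ are i.i.d. and independent of $(E,\Xi)$. Hence $m_t=\mathbb E[D_t\mid X^S_t,\Xi_{-t}]$ with $\Xi_{-t}=(\Xi_s)_{s\ne t}$. Moreover $(E,W)$ is ergodic, being a factor of the product of $E$ and an i.i.d. sequence.

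We use two standard facts about a stationary ergodic, square integrable, $\mathcal H_t$-adapted sequence $U_t$. First (Swensen, 1985; Drost et al., 1997),

$$\sum_{t=1}^n\log\frac{f(\varepsilon_t-\theta U_t)}{f(\varepsilon_t)}=\theta\sum_{t=1}^n\ell(\varepsilon_t)U_t-\tfrac12h^2I\,\mathbb EU_0^2+o_P(1).\tag{B.2}$$

Second, stationary ergodic square integrable martingale differences, such as $\ell(\varepsilon_t)U_t$, satisfy the functional central limit theorem (Billingsley, 1968, Theorem 23.1). In particular, $P_{n,h}$ is contiguous to $P$.

Call $(\zeta_t)$ a *tilt* if it consists of the time shifts of a bounded $\mathcal H_0$-measurable variable with $\mathbb E[\zeta_0\mid\mathcal G_0]=0$. Let $\omega$ be bounded with two bounded derivatives and $\int\omega f=0$. Put $\varepsilon_t'=\varepsilon_t-\theta Z_t\gamma$ and define, for large $n$,

$$\frac{d\bar P_n}{dP}=\prod_{t=1}^n\frac{f(\varepsilon'_t)}{f(\varepsilon_t)}\big(1+\theta\,\omega(\varepsilon'_t)\zeta_t\big).\tag{B.3}$$

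*Proof of Theorem 4.3.* Take a tilt from the class in Lemma B.1 below. Then $\limsup_n\mathbb E_{\bar P_n}\phi_n\le\alpha$.

Expand the logarithm of (B.3) using (B.2) and Taylor's formula. The term $\theta^2\sum_t\omega'(\varepsilon_t)\zeta_tZ_t\gamma$ vanishes in the limit, since $\mathbb E\zeta_0Z_0=0$. We obtain $\theta\sum_t\xi_t-h^2\mathbb E\xi_0^2/2+o_P(1)$, where $\xi_t=\ell(\varepsilon_t)Z_t\gamma+\omega(\varepsilon_t)\zeta_t$.

By Le Cam's third lemma, $\log(dP_{n,h}/d\bar P_n)$ converges under $\bar P_n$ to $\mathcal N(-h^2s^2/2,h^2s^2)$, where

$$s^2=\mathbb E\big(\ell(\varepsilon_0)(D_0-Z_0\gamma)-\omega(\varepsilon_0)\zeta_0\big)^2 .$$

The Neyman–Pearson lemma bounds the limiting power by $\Phi(hs-z_\alpha)$. Letting $\omega\to\ell$ and $\zeta_0\to D_0-m_0$ in $L^2$ gives $s^2\to J$. □

#### B.4.1 Intermediate results

**Lemma B.1 (least favourable laws).** There is a class of tilts whose $L^2$-closure contains $D_0-m_0$ and which has the following property. For each of its members and each $\omega$, the law of the sample under $\bar P_n$ is within $o(1)$ in total variation of a mixture of laws in $H_S$ with noise density $f$.

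*Proof in the feedback case.* Multiply a bounded function of $\varepsilon_t'$ by a bounded $\mathcal G_t$-measurable variable and integrate against (B.3). The later factors integrate to one, and the term containing $\zeta_t$ vanishes. So under $\bar P_n$, $\varepsilon_t'$ has density $f$ and is independent of $\mathcal G_t$; that is, $H_S^{\rm fb}$ holds. Truncating $D_0$ and subtracting its conditional mean gives tilts that converge to $D_0-m_0$.

*Proof in the independent case.* Let $q_t=1/\pi_{E_t}(\Xi_t)\in(0,1/c]$. Under the measure with $P$-density $q_t$, the variable $\Xi_t$ has law $\nu$ and is independent of $(E,\Xi_{-t})$, whose law is unchanged. Bayes' formula then gives, for every bounded function $G$ of $(E,\Xi_{-t})$,

$$\mathbb E[Gq_t\mid\Xi]=\mathbb E[q_t\mid\Xi]\;\mathbb E[G\mid\Xi_{-t}].\tag{B.4}$$

**Part 1: the tilts.** Let $A_0$ be a finite sum of products $b_0(\Xi_0)\prod_{0<|s|\le k}b_s(\Xi_s)$ of bounded functions with $\mathbb E_\nu[b_0\mid X^S]=0$. Let $A_t$ be its shifts, and put

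$$a_t=A_tq_t,\qquad\zeta_t=\mathbb E[a_t\mid\Xi].$$

For a square integrable function $g$ of $\Xi$, $\mathbb E[g\zeta_0]$ is the mean of $gA_0$ under the measure $q_0P$. Under that measure $\Xi_0$ and $\Xi_{-0}$ are independent. So the $A_0$ form a dense subspace of the orthogonal complement of the functions of $(X^S_0,\Xi_{-0})$.

Since $q_0P$ and $P$ are equivalent, $g$ is $P$-orthogonal to all $\zeta_0$ exactly when it is a function of $(X_0^S,\Xi_{-0})$. Thus the $\zeta$ are tilts, and their closure contains $D_0-m_0$.

**Part 2: an exact mixture.** Work under $P'$, with $P$-density $\prod_{t=1}^nf(\varepsilon'_t)/f(\varepsilon_t)$. Under $P'$, the $\varepsilon_t'$ are i.i.d. with density $f$ and independent of $(E,\Xi)$, whose law is unchanged. Cut $\{1,\dots,n\}$ into consecutive blocks $B$ of length $L$, the last possibly shorter. Let $B^\circ=\{t:[t-k,t+k]\subseteq B\}$. We claim that the $P'$-density

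$$\Lambda_n=\prod_B\Big(1+\theta\sum_{t\in B^\circ}\omega(\varepsilon'_t)a_t\Big)$$

defines a mixture of laws in $H^{\rm ind}_S$ with noise density $f$.

Condition on $E$, so that the observations are independent. In $A_t$, write each factor $b_s$, $s\ne0$, as its conditional mean plus a centred part. The sum over $B^\circ$ becomes a sum of $O(L)$ products $\prod_{s\in T}c_s(W_s)$, with $T\subseteq B$, $1\le|T|\le2k+1$ and $|c_s|\le C$. The constants do not depend on $E$ or $n$.

Each $c_s$ is either a centred function of $\Xi_s$, or a multiple of $\omega(\varepsilon'_s)b_0(\Xi_s)q_s$. In both cases, multiplying the law of $W_s$ by $1\pm c_s/C$ gives a probability law under which $\varepsilon_s'$ has density $f$ and is independent of $X^S_s$. In the second case this holds because $\mathbb E_\nu[b_0\mid X^S]=0$, so the law of $(\varepsilon_s',X_s^S)$ does not change.

Draw signs $(\iota_s)_{s\in T}$ uniformly subject to $\prod_s\iota_s=1$. Averaging over them gives

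$$\mathbb E_\iota\prod_{s\in T}(1+\iota_sc_s/C)=1+C^{-|T|}\prod_{s\in T}c_s .$$

Independently in each block, use this random modification for one of the products, choosing each with probability $\theta C^{|T|}$, and otherwise change nothing. These probabilities sum to $O(\theta L)<1$. The mixture has density $\Lambda_n$, as claimed.

**Part 3: averaging out the environments.** Let $\bar\Lambda_n=\prod_t(1+\theta\omega(\varepsilon'_t)\zeta_t)$, the $P'$-density of $\bar P_n$. It suffices to show that $\mathbb E'[\Lambda_n\mid\varepsilon',\Xi]-\bar\Lambda_n\to0$ in $L^2(P')$.

Let $a'_t$ be computed from a copy of $E$ that is conditionally independent given $\Xi$, and put $\vartheta=\theta^2\int\omega^2f$. Integrating over $\varepsilon'$ shows that the squared norm equals

$$\mathbb E\prod_B\Big(1+\vartheta\sum_{B^\circ}a_ta_t'\Big)-2\,\mathbb E\prod_B\Big(1+\vartheta\sum_{B^\circ}a_t\zeta_t\Big)+\mathbb E\prod_t(1+\vartheta\zeta_t^2).$$

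All variables are bounded and $n\vartheta$ is constant. So it suffices that the time averages of $a_ta'_t$, $a_t\zeta_t$ and $\zeta_t^2$ all converge in probability to $\mathbb E\zeta_0^2$. For the last two this is the ergodic theorem.

For the first, it remains to treat the average of $(a_t-\zeta_t)(a_t'-\zeta_t)$. Its second moment is $n^{-2}\sum_{s,t}\mathbb E[\operatorname{Cov}(a_s,a_t\mid\Xi)^2]$. By (B.4), for $t\neq0$,

$$\operatorname{Cov}(a_0,a_t\mid\Xi)=A_0A_t\,\mathbb E[q_t\mid\Xi]\,\big(\mathbb E[q_0\mid\Xi_{-t}]-\mathbb E[q_0\mid\Xi]\big).$$

The sequence $\Xi_{-t}$ includes all $\Xi_s$ with $|s|<|t|$. By martingale convergence, the last factor tends to zero in $L^2$ as $|t|\to\infty$. By stationarity, the second moment tends to zero. □

### B.5 Theorem 4.4

We work under $P$, with the intercept chosen so that $\mathbb E\tanh\varepsilon_0=0$. The symbol $\tilde O$ hides powers of $L$. Put

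$$a^\circ=\int\psi f,\qquad\psi_t=\psi(\varepsilon_t)-a^\circ,\qquad[g]_i=\sum_{t\in B_i}\psi_tg_t .$$

Write $\sum_{(i)}$ for the sum over $t\in B_1\cup\dots\cup B_i$, and let $\Gamma_i=(nJ)^{-1/2}\sum_{(i)}\ell(\varepsilon_t)r_t$.

*Proof of Theorem 4.4.* We use Lemmas B.2 and B.3 below. All estimates are uniform in $i\le N$ and $(a,b)\in\mathcal C$. By Taylor's formula,

$$\sum_{(i)}\big(\psi(Y_t-Z_tb)-a-\psi_t\big)\hat r_t=-\sum_{(i)}\psi'(\varepsilon_t)\hat r_tZ_t(b-\beta)-(a-a^\circ)\sum_{(i)}\hat r_t+\tilde O_P(1).$$

The block sums of $(\psi'(\varepsilon_t)-\int\psi'f)\hat r_tZ_t$ are martingale differences of size $\tilde O(1)$. Replacing $\psi'(\varepsilon_t)$ by its mean, which is at most $L$ in absolute value, therefore costs another $\tilde O_P(1)$. Since $Z_t$ contains the intercept, Lemma B.3(iii) bounds the display by $O_P(L\cdot nL^{-5}\cdot L^3/\sqrt n)=o_P(\sqrt n)$.

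Each $x_i$ changes by $\tilde O_P(1/n)$ between $(a^\circ,\beta)$ and $(a,b)$. Lemma B.3(ii) at sample size $n_0$ gives $\hat J\to J$. Hence

$$M_i=\Gamma_i+o_P(1),\qquad V_i=i/N+o_P(1),\qquad\kappa_i=\tilde O(n^{-1/2}).$$

The function $u$ solves $\partial_vu+\frac12\partial_m^2u=0$, and $u(0,0)=\alpha_n$. For $v+x^2\le1-1/(2L)$, Taylor's formula gives $|u(m+x,v+x^2)-u(m,v)-x\,\partial_mu(m,v)|\le CL^2|x|^3$. Summing over blocks,

$$K_i=u(M_i,V_i)+\tilde O(n^{-1/2})\qquad(i\le\tau).$$

Fix $\delta>0$. Let $\mathcal E_\delta$ be the event that $\min_i\Gamma_i>-1/\delta$ and that $\Gamma_i>z_\alpha+\delta$ for all $i\ge(1-\delta)N$. On $\mathcal E_\delta$, outside an event of vanishing probability, $u(M_i,V_i)$ is bounded away from zero for $i\le\tau$. So the third stopping rule is not used. It follows that $V_\tau\to1$ and $\tau/N\to1$, and hence $K_\tau\to1$.

By the functional central limit theorem, $\limsup_nP(\{\Gamma_N>z_\alpha\}\setminus\mathcal E_\delta)\to0$ as $\delta\to0$. Thus $\varphi_n\ge1\{\Gamma_N>z_\alpha\}-o_P(1)$, and by contiguity the same holds under $P_{n,h}$.

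Finally, $\mathbb Er_0D_0=\mathbb Er_0^2$. So (B.2) and Le Cam's third lemma give $\Gamma_N\Rightarrow\mathcal N(h\sqrt J,1)$ under $P_{n,h}$. This is the lower bound on the power. The upper bound follows from Proposition 3.1 and Theorem 4.3. □

#### B.5.1 Intermediate results

**Lemma B.2 (nuisance parameters).** We have $\|\tilde\beta-\beta\|+|\tilde a-a^\circ|=o_P(n^{-1/5})$ and $\|\psi-\ell\|_{L^2(f)}=o_P(1)$. Moreover, $\sup_{\mathcal C}(\|b-\beta\|+|a-a^\circ|)=O_P(L^3/\sqrt n)$.

**Lemma B.3 (learning the instrument).** We have $\|w_i\|,\|v_i\|\le2L^{10}$ for large $n$, so $\hat r_t=\tilde O(1)$. Uniformly in $i\le N$:

(i) $n^{-1/2}\sum_{l\le i}[\hat r]_l=\sqrt J\,\Gamma_i+o_P(1)$;

(ii) $n^{-1}\sum_{l\le i}[\hat r]_l^2=Ji/N+o_P(1)$, and $\hat J_n\to J$ in probability;

(iii) $\|\sum_{(i)}\hat r_tZ_t\|=O_P(nL^{-5})$.

#### B.5.2 Proofs of intermediate results

*Proof of Lemma B.2.* Consider the average of $\chi_t\log\cosh(Y_t-Z_tb)$ over the pilot or over the blocks. For $\|b-\beta\|\le1$ and fixed $R\le L$, its Hessian dominates the average of $1\{\|Z_t\|\le R\}\cosh^{-2}(|\varepsilon_t|+R)Z_t^\top Z_t$. For large $R$ this has a positive definite limit. By convexity, with probability tending to one, the gradients at any $b$ and at $\beta$ differ by at least $c'\min(\|b-\beta\|,1)$, for a constant $c'>0$.

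The gradient at $\beta$ is an average of martingale differences with bounded second moments. This gives $\tilde\beta-\beta=O_P(n^{-1/4})$, and $b-\beta=O_P(\lambda L/\sqrt n)$ on $\mathcal C$. Since $\psi$ is $L$-Lipschitz and $\lambda=o(L)$, the second constraint in $\mathcal C$ gives the bound on $a$.

By the Lipschitz bounds and Chebyshev's inequality, the pilot averages in Step 1 are within $\tilde O_P(n^{-1/4})$ of the corresponding integrals against $f$, simultaneously for all $L$ candidates. This proves the bound on $\tilde a$. Integration by parts gives $\int(2\psi'-\psi^2)f=I-\|\psi-\ell\|_{L^2(f)}^2$. The dictionary is dense in $L^2(f)$, so $\psi\to\ell$. □

*Proof of Lemma B.3.* **Part 1: regret.** We have $|y_i|\le2L^3$ and $\|R_i\|\le4L^3$. For any $w^*$, expanding the update gives

$$\|w_{i+1}-w^*\|^2-\|w_i-w^*\|^2\le\eta(y_i-R_i\cdot w^*)^2-\eta(1-16\eta L^6)(y_i-R_i\cdot w_i)^2,\tag{B.5}$$

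and likewise for $v_i$. Taking $w^*=0$ yields $\|w_i\|^2,\|v_i\|^2\le4\eta NL^6\le4L^{20}$.

By Lemma B.2 there are pilot events $\Omega_n$ with $P(\Omega_n)\to1$ on which $\|\tilde\beta-\beta\|+|\tilde a-a^\circ|\le n^{-1/5}$ and $\|\psi-\ell\|_{L^2(f)}\to0$ uniformly. On $\Omega_n$, $\sigma^2:=\int(\psi-a^\circ)^2f\to I$ uniformly, and

$$(y_i,R_i,R_i^Z)=([\bar D]_i,[\mathbf g]_i,[\chi Z]_i)+\tilde O(n^{-1/5}).\tag{B.6}$$

Define $\langle g,g'\rangle=n^{-1}\mathbb E\big[1_{\Omega_n}\sum_i[g]_i[g']_i\big]$, with seminorm $\|\cdot\|_*$. We claim that

$$\mathbb E\Big([g]_i[g']_i-\sigma^2\sum_{t\in B_i}g_tg'_t\ \Big|\ \mathcal H_{\min B_i}\Big)=0\tag{B.7}$$

in the following two situations.

- Both $g_t$ and $g_t'$ are $\mathcal H_t$-measurable. In each term, integrate over the later noise variable.
- $g$ is $D-m$ or $\chi Z$, and $g'_t$ is $\mathcal G_t$-measurable. In the feedback case this is the first situation. In the independent case $g$ is a function of $\Xi$, and we integrate $\psi_sg_s\psi_tg_t'$ over $\varepsilon_t$.

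In particular $\|D-\bar D\|_*\to0$. For $t\in B_i$ write $\hat m_t=\mathbf g_t\cdot w_i$ and $\hat l_t=\chi_tZ_t\cdot v_i$. Sum (B.5), divide by $\eta n=L^{15}$, and use (B.6). For every fixed $w^*$ with finitely many non-zero entries, we get

$$\|D-\hat m\|_*\le\|D-\mathbf g\cdot w^*\|_*+o(1),\qquad\|D-\hat l\|_*\le\|D-Z\gamma\|_*+o(1).\tag{B.8}$$

**Part 2: $\|\hat m-m\|_*\to0$.** Let $m_t^{(k)}$ be the conditional mean of $D_t$ given the generators of $\mathcal G_t$ within distance $k$ of $t$. It is $\mathcal H_t$-measurable. Given $\delta>0$, choose $k$ with $\mathbb E(m_0-m_0^{(k)})^2<\delta^2$. Trigonometric polynomials are dense in $L^2$, so there is one in the same variables whose mean squared distance from $m_0^{(k)}$ is below $\delta^2/(2k+1)$. Let $w^*$ hold its coefficients.

The terms $1_{\Omega_n}\psi_t(\mathbf g_t\cdot w^*-m_t^{(k)})$ are uncorrelated at distances above $k$. Truncation and block ends change their average second moment by $o(1)$. Hence $\limsup_n\|\mathbf g\cdot w^*-m\|_*\le2\delta\sqrt I$. As $\delta$ is arbitrary, (B.8) gives $\|D-\hat m\|_*\le\|D-m\|_*+o(1)$.

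On the other hand, $\langle D-m,m-\hat m\rangle=0$ by (B.7), because $1_{\Omega_n}\sigma^2(m_t-\hat m_t)$ is $\mathcal G_t$-measurable. The claim follows from Pythagoras' theorem.

**Part 3: $\|\hat l-Z\gamma\|_*\to0$.** Put $e_t=D_t-Z_t\gamma$ and $\Delta_t=\hat l_t-\chi_tZ_t\gamma$. By (B.8), $\|\Delta\|_*^2\le2\langle e,\Delta\rangle+o(1)$.

On block $i$, the vector $\Delta$ lies in the column space of $(\chi_tZ_t)_{t\in B_i}$. Let $\Pi_i$ be the orthogonal projection onto that space. Since $\mathbb Ee_0Z_0=0$, the ergodic theorem gives $L^{-1}\|\Pi_ie\|^2\to0$ in probability. This variable is dominated by the uniformly integrable average of $e_t^2$ over $B_i$, so its mean tends to zero. By stationarity, that mean does not depend on $i$.

Now (B.7) and the Cauchy–Schwarz inequality give $\langle e,\Delta\rangle\le o(1)\|\Delta\|_*$, so $\|\Delta\|_*\to0$. Together with Part 2, this shows that $\|\hat r-r\|_*\to0$.

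**Part 4: conclusions.** The variables $1_{\Omega_n}([\hat r]_i-\sum_{B_i}\ell(\varepsilon_t)r_t)$ are martingale differences in $i$. By Part 3 and $\psi\to\ell$, their second moments sum to $o(n)$. Doob's inequality gives (i).

For (ii), the same estimate lets us replace $[\hat r]_l$ by $\sum_{B_l}\ell(\varepsilon_t)r_t$. At arbitrarily small cost in $L^2$, we may further replace $\ell$ by a bounded centred function and $r_t$ by a truncation. The off-diagonal terms of the squares, divided by $n$, then form a martingale with variance $O(L/n)$. The ergodic theorem handles the diagonal terms. The statement on $\hat J_n$ follows from (B.6).

For (iii), subtract the $Z$-coordinates of the two updates and sum:

$$\Big\|\sum_{l\le i}(R_l\cdot w_l-R_l^Z\cdot v_l)R^Z_l\Big\|\le\frac{\|w_{i+1}\|+\|v_{i+1}\|}\eta\le4nL^{-5}.$$

By (B.6), the sum equals $\sum_{l\le i}[\hat r]_l[\chi Z]_l+\tilde O(n^{4/5})$ on $\Omega_n$. By (B.7) and Doob's inequality, $\sum_{l\le i}[\hat r]_l[\chi Z]_l=\sigma^2\sum_{(i)}\hat r_tZ_t+\tilde O_P(\sqrt n)$. Since $\sigma^2\to I>0$, this proves (iii). □
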